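# A Conservation Law for Natural Gradient Learning and the Length of the Plateau in Multi-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural gradient is undefined where the Fisher information matrix is singular, yet it is near such points that it is expected to remove the plateaus of learning. We show that, for perceptrons with error-function neurons and Gaussian inputs, the natural gradient flow obeys an exact matrix conservation law for every teacher and every width. Consequently, in high input dimension the flow from almost every initial point reaches no singular point in finite time. For a committee machine it exists for all time, whereas trained output weights can blow up.

We then determine the length of the symmetric plateau. For every committee teacher with linearly independent weight vectors, a randomly initialized student leaves the plateau at time $\log\log n+\text{const}+o(1)$, where $n$ is the input dimension. The ordinary gradient needs a time of order at least $\log n$. With two hidden neurons, the student goes on to converge to every such teacher. The gain depends on the output function: for the hyperbolic tangent there are teachers for which the natural gradient also needs a time of order at least $\log n$.

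## 1 Introduction

Yang and Amari [15] made natural gradient learning practical for multi-layer perceptrons with many inputs and few hidden neurons. In an example with two hidden neurons, they observed that its mean vector field moves quickly where the ordinary gradient stalls. Amari [1] suggested that the plateaus of learning might disappear under this rule. The plateaus are associated with points where hidden neurons coincide [6], and there the Fisher information matrix has no inverse. Two questions arise. Is the natural gradient flow defined for all time? How long does it stay on the plateau?

For the ordinary gradient, the plateau of the committee machine was described in [13], and its logarithmic dependence on the initial asymmetry in [3]. For the natural gradient, Rattray, Saad and Amari [12] derived order parameter equations and found a shorter plateau. Inoue, Park and Okada [7] studied correlated teachers and reported no plateau in the limit of a small learning rate. Local analyses near two coinciding neurons point in the same direction [2, 4]. Rigorous convergence results such as [16] concern networks wide enough to interpolate a finite training set. To our knowledge, neither question has been answered rigorously for the model of [15] with a general teacher. We answer both for the committee machine with error-function neurons, the model of [7, 12, 13], and we show that the second answer fails for the hyperbolic tangent.

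Section 2 describes the model and the flow. Section 3 proves the conservation law and derives from it the results on existence. Section 4 determines the length of the plateau. Section 5 proves global convergence for two hidden neurons and compares the two output functions. The longer proofs are in the Appendix.

## 2 Natural Gradient Flow

### 2.1 Model of the student and the teacher

Let $x\sim N(0,I_n)$, and write $\langle f,h\rangle=E[fh]$ and $\|f\|^2=\langle f,f\rangle$. The student is
$$f(x;\theta)=\sum_{i=1}^m a_i\varphi(w_i\cdot x+b_i),\qquad \varphi(y)=\int_0^y e^{-s^2/2}\,ds,\tag{1}$$
observed in additive Gaussian noise. The $w_i$ are always trained. The output weights are either trained or frozen at nonzero values. The thresholds are either trained or frozen at zero.

The teacher $f^*$ is a Lipschitz function which depends only on the projection of $x$ to an $r$-dimensional subspace $\mathcal E$. This includes sigmoidal networks of any depth with $r$ linearly independent weight vectors in the first layer. We write $\Pi$ for the projection to $\mathcal E^\perp$, and
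$$L(\theta)=\tfrac12\|f-f^*\|^2 .$$
The symbol $\nabla$ denotes the gradient in $x$, and $D$ the derivative in the parameters. Unless they are given another meaning, $c$ and $C$ denote positive constants independent of $n$.

### 2.2 Fisher information matrix and its singular set

Up to the noise variance, the Fisher information matrix $G(\theta)$ is the Gram matrix of the functions $\partial f/\partial\theta_j$. Let $\mathcal T$ be their span. A point is *regular* if $G$ is invertible there, and *singular* otherwise. On the regular set, the averaged learning rule, equation (55) of [15], is
$$\dot\theta=-G^{-1}DL.\tag{2}$$
Equivalently, $\dot f$ is the orthogonal projection of $f^*-f$ to $\mathcal T$. Hence
$$\dot f+f-f^*\perp\mathcal T,\qquad \dot L=-\|\dot f\|^2.\tag{3}$$
In particular, the flow does not depend on the choice of coordinates.

**Lemma 1** (cf. [5]) *If the $w_i$ are linearly independent and all $a_i\ne0$, then $\theta$ is regular. The same holds for $\varphi=\tanh$.*

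**Proof.** Put $y_i=w_i\cdot x+b_i$. Suppose that $\sum_i[\alpha_i\varphi(y_i)+\lambda_i(x)\varphi'(y_i)]=0$ with $\lambda_i$ affine. Complete the $y_i$ to affine coordinates. All terms other than the $i$-th are affine in $y_i$, so the $i$-th is too. It is bounded in $y_i$, and therefore constant in $y_i$. Letting $y_i\to\pm\infty$ gives $\alpha_i=0$ and then $\lambda_i=0$. Q.E.D.

### 2.3 The committee machine

The committee machine is (1) with $a_i=1$ and $b_i=0$ frozen. For it we use the coordinates $v=w/\sqrt{1+|w|^2}$ in the open unit ball, and write $\phi_v(x)=\varphi(w\cdot x)$. Put
$$k(s)=(1-s^2)^{-1/2},\qquad g(s)=sk(s),$$
so that $k'(s)=sk(s)^3$. Standard Gaussian integrals give
$$E[\phi_v(x+y)]=\varphi(v\cdot y),\qquad \langle\phi_u,\phi_v\rangle=\arcsin(u\cdot v),\qquad E[\nabla\phi_u\nabla\phi_v^T]=k(u\cdot v)\,uv^T.\tag{4}$$

By the first formula, the Hermite coefficient of $\phi_v$ with multi-index $\alpha$ is a constant times $v^\alpha$, and the constant is nonzero exactly when $|\alpha|$ is odd. The map $v\mapsto\phi_v\in L^2$ is analytic and has the following properties.

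* **(F1)** $E[x\phi_v]=v$.
* **(F2)** At $v\ne0$, the partial derivatives of $\phi_v$ in $v$, of all orders, are linearly independent. Indeed, an odd polynomial can have any prescribed finite Taylor expansion at $v\neq0$.
* **(F3)** At $v\in\mathcal E$, two partial derivatives are orthogonal if their multi-indices along an orthonormal basis of $\mathcal E^\perp$ differ.

## 3 A Conservation Law and Its Consequences

### 3.1 The conservation law

Define the $n\times n$ matrix
$$M=E[\nabla f\,\nabla f^T]=\sum_{i,j}a_ia_jc_{ij}\,w_iw_j^T,\qquad c_{ij}=E[\varphi'(y_i)\varphi'(y_j)].$$
The $c_{ij}$ are the coefficients of $\Omega_0$ in the representation of $G$ given in Lemma 2 of [15].

**Theorem 1** *Along every solution of (2),*
$$\Pi M(t)\Pi=e^{-2t}\,\Pi M(0)\Pi,\tag{5}$$
$$\operatorname{Tr}M(t)\le\max\{\operatorname{Tr}M(0),\,E|\nabla f^*|^2\}.\tag{6}$$

**Proof.** Let $h=\dot f+f-f^*$ and $e\in\mathbb R^n$. Gaussian integration by parts and the identity $\varphi''(y)=-y\varphi'(y)$ give
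$$E[(e\cdot\nabla h)\,\varphi'(y_i)]=E\big[h\,\{e\cdot x+(e\cdot w_i)y_i\}\,\varphi'(y_i)\big].$$
The function multiplying $h$ on the right belongs to $\mathcal T$, so both sides vanish by (3). Since $\nabla f=\sum_i a_i\varphi'(y_i)w_i$, we obtain $E[\nabla h\nabla f^T]=0$. Adding the transpose gives
$$\dot M=-2M+N+N^T,\qquad N=E[\nabla f^*\nabla f^T].\tag{7}$$
Now $\Pi N=0$ gives (5). Taking the trace of (7) and applying the Cauchy–Schwarz inequality gives (6). Q.E.D.

Thus the student loses its dependence on the irrelevant inputs at exactly the rate $e^{-t}$, whatever the teacher is. The next theorem uses the fact that it cannot lose this dependence any faster.

### 3.2 The flow does not reach the singular set

**Theorem 2** *Assume that $\Pi w_1(0),\dots,\Pi w_m(0)$ are linearly independent and that all $a_i(0)\ne0$. When $n\ge m+r$, this holds for almost every initial point.*

*(a) Either the solution of (2) exists for all $t\geq0$, or $|\theta(t)|\to\infty$ in finite time.*

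*(b) For the committee machine, the solution exists for all $t\ge0$.*

**Proof.** The matrix $(c_{ij})$ is initially positive definite, so $\Pi M(0)\Pi$ has rank $m$. By (5), $\Pi M\Pi$ has rank $m$ at every accumulation point of the solution at a finite time. Such a point is regular by Lemma 1, and the solution extends beyond it. This proves (a).

For (b), consider a bounded time interval. By (5) and the interlacing of eigenvalues, the $m$ nonzero eigenvalues of $M$ are at least some $\lambda>0$. Fix $i$. Let $e$ be a unit vector in the span of the $v_j$ which is orthogonal to every $v_j$ with $j\ne i$. Put $d=e\cdot v_i$ and $Q=|v_i|^2$. By (4),
$$k(Q)d^2=e^TMe\ge\lambda,\qquad \operatorname{Tr}M=\sum_{j,l}g(v_j\cdot v_l).$$

The Taylor coefficients of $g$ are nonnegative, so the last sum is nonnegative for any vectors in the ball. Replacing $v_i$ by $v_i-de$ changes only its $(i,i)$ term. Therefore
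$$Qk(Q)\le\operatorname{Tr}M+g(Q-d^2)\le\operatorname{Tr}M+|d|^{-1}\le\operatorname{Tr}M+\sqrt{k(Q)/\lambda}.$$
By (6), $k(Q)$ is bounded. Hence $w_i$ is bounded, and (a) applies. Q.E.D.

### 3.3 Blow-up of the output weights

The second alternative in Theorem 2(a) does occur. Let $H_3(y)=y^3-3y$.

**Theorem 3** *Let all parameters be trained, and let $n\ge m+r$. Assume that $E[f^*H_3(e\cdot x)]\ne0$ for some unit vector $e\in\mathcal E$. Then, from a nonempty open set of initial points, the solution ends at a finite time $T$. As $t\to T$, we have $a_1(t)\asymp(T-t)^{-1/2}$, and $L$ stays bounded away from zero.*

The proof is in Appendix 1. It rests on the known fact that the set of networks is not closed [11]: the natural gradient reaches the missing boundary at a positive speed. The hypothesis holds for every teacher of the form (8) below.

## 4 Length of the Plateau

In this section the student is a committee machine with $m\ge2$. The teacher is
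$$f^*=\sum_{j=1}^r a_j^*\phi_{u_j},\qquad u_1,\dots,u_r\text{ linearly independent},\quad 0<a_j^*<m.\tag{8}$$
Its norms and angles are otherwise arbitrary, and $r$ need not equal $m$. The initial weights are independent, with $w_i(0)\sim N(0,\gamma^2I_n/n)$. We fix $m$, $\gamma>0$ and the teacher, and let $n\to\infty$.

### 4.1 The symmetric trajectory

Fix a subspace $\mathbb R^m\subset\mathcal E^\perp$ with orthonormal basis $e_1,\dots,e_m$. Let $\Gamma$ be the Gram matrix of the $\Pi w_i(0)$. An isometry fixing $\mathcal E$ moves these vectors to the columns of $\Gamma^{1/2}$ in $\mathbb R^m$. By symmetry, the weights then remain in $\mathcal E\oplus\mathbb R^m$.

We therefore have one flow in a fixed dimension, and only its initial point depends on $n$. Let $\bar\theta(t)$ be the solution starting from $w_i=\gamma e_i$. By the central limit theorem,
$$\sqrt n\,(\theta(0)-\bar\theta(0))\ \Rightarrow\ \zeta.\tag{9}$$
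Here $\zeta$ is a nondegenerate Gaussian vector in the space of perturbations whose $m\times m$ block in $\mathbb R^m$ is symmetric.

The solution $\bar\theta$ is invariant under simultaneous permutations of the neurons and of the $e_i$. Put $e_0=m^{-1/2}\sum_j e_j$, and let $\mathcal F$ be the orthogonal complement of $e_0$ in $\mathbb R^m$. Let $P$ be the projection to $\mathcal F$. Then
$$\bar v_i(t)=\bar v(t)+\varepsilon(t)Pe_i,\qquad \bar v=p+\alpha e_0,\quad p\in\mathcal E.$$
Put $q_0=\gamma^2/(1+\gamma^2)$ and $\kappa=q_0(k(q_0)-1)$.

**Lemma 2** *All $\bar v_i(t)$ converge to one vector $p_*\in\mathcal E$, with $0<q:=|p_*|^2<1$. The point $\theta_*=(p_*,\dots,p_*)$ is a critical point of $L$, and*
$$\varepsilon(t)^2\sim e^{-t}\sqrt{\kappa/k'(q)}.\tag{10}$$

The proof is in Appendix 2. The level of the plateau is $L_*=L(\theta_*)$.

### 4.2 The rate of splitting

The function $R(v)=\langle f^*-m\phi_{p_*},\phi_v\rangle$ depends only on the projection of $v$ to $\mathcal E$, and $DR(p_*)=0$. Define two symmetric matrices on $\mathcal E$:
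$$H=D^2R(p_*),\qquad J=k'(q)I+\Big(k''(q)-\frac{k'(q)^2}{k(q)}\Big)p_*p_*^T.$$
The matrix $H$ is the one which governs the splitting of a neuron in [6]. The matrix $J$ is positive definite. Let $\Lambda$ be the largest eigenvalue of $J^{-1}H$.

**Lemma 3** *For every teacher (8), $\Lambda>0$. In particular, $L_*>0$.*

**Proof.** Put $z_j=k(u_j\cdot p_*)u_j$, $z_0=k(q)p_*$ and $X_j=z_j\cdot p_*$. Then $DR(p_*)=0$ and $k'(s)=sk(s)^3$ give
$$\sum_{j\ge1} a_j^*z_j=mz_0,\qquad H=\sum_{j\ge1} a_j^*X_jz_jz_j^T-mX_0z_0z_0^T.$$
In particular, $\sum_{j\ge1} a_j^*X_j=mX_0>0$. By linear independence, we may prescribe the numbers $z_j\cdot e$, $j\ge1$, for a vector $e\in\mathcal E$.

Suppose that $X_1,X_2>0$. Prescribe the values $(1/a_1^*,-1/a_2^*,0,\dots,0)$. Then $z_0\cdot e=0$ and $e^THe>0$.

Otherwise, after relabelling, $X_1$ is the only positive number among $X_1,\dots,X_r$, and $a_1^*X_1\ge mX_0$. The values $(1,0,\dots,0)$ give $e^THe\ge mX_0(1-(a_1^*/m)^2)>0$. Q.E.D.

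### 4.3 The vector field near the singular point

For a general student, write
$$v_i=v+d_i,\qquad \sum_i d_i=0,\qquad S=\sum_i d_id_i^T.$$
Given a scale $\varepsilon>0$, put $Y_i=d_i/\varepsilon$ and $\Sigma=\sum_iY_iY_i^T-P$. Let $\Theta$ be the block of $\Sigma$ which maps $\mathcal F$ to $\mathcal E$.

If $\Sigma=0$, then $Y_i=OPe_i$ for an isometry $O$ of $\mathcal F$. Since $S$ has rank at most $m-1$, if $\Sigma P$ is small then $|\Sigma|\asymp|\Sigma P|$, and $Y$ is within $O(|\Sigma|)$ of such a configuration. Let $\mathcal K$ be the compact set of triples $(v,Y,\varepsilon)$ with $v=p_*$, $\Sigma=0$ and $\varepsilon=0$.

The vector field (2) is unbounded near $\theta_*$, but its effect on $v$ and $S$ is regular. Moment coordinates of this kind were used for two neurons in [4].

**Lemma 4** *Near $\mathcal K$, the flow satisfies $\dot v=A(v,Y,\varepsilon)$ and $\dot S=B(v,Y,\varepsilon)$, where $A$ and $B$ are smooth up to $\varepsilon=0$. Moreover,*
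$$B(p_*,Y,0)P=J^{-1}H\Theta+O(|\Sigma|^2),$$
*and $B=0$ on $\mathcal K$.*

**Lemma 5** *For every $\omega_0>0$, there are $c,s_0>0$ and a neighborhood $U$ of $\theta_*$ with the following property. If a global solution is in $U$ at time $t$, and $\operatorname{Tr}(HS)\ge\omega_0|S|$ at that time, then*
$$L(t+s)\le L(t)-cs\qquad\text{for }0\le s\le s_0.$$

These lemmas are proved in Appendices 3 and 4.

### 4.4 The time of escape

**Theorem 4** *Put*
$$T_n=\log\log n+\log\left(\frac1{2\Lambda}\sqrt{\frac{\kappa}{k'(q)}}\right).$$
*There are $c,s_0>0$ with the following property. For every $\delta>0$ there is a time $t_\delta$, independent of $n$, such that for each fixed $s\in(0,s_0]$, with probability tending to one,*
$$|L(t)-L_*|\le\delta\quad\text{for }t_\delta\le t\le T_n,\qquad\text{and}\qquad L(T_n+s)\le L_*-cs.$$

**Proof.** *Step 1: the equation for the deviation.* Take the scale $\varepsilon=\varepsilon(t)$ of the symmetric trajectory, and define
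$$\xi=\Big(\frac{v-\bar v}{\varepsilon},\ \Sigma P\Big),\qquad \tau(t)=\int_0^t\varepsilon^{-2},\qquad \eta(t)=|\bar v-p_*|+\varepsilon.$$
By Lemma 2, $\eta\to0$. Suppose that $t$ is large and $\xi$ is small. Then $(v,Y,\varepsilon)$ is within $O(|\xi|)$ of a triple $(\bar v,Y^0,\varepsilon)$ with $\Sigma=0$. This triple is an isometric copy of $\bar\theta(t)$, so at it $A=\dot{\bar v}$ and $B=\frac{d\varepsilon^2}{dt}P$. Lemma 4 now gives $\frac{d\varepsilon^2}{dt}=O(\eta)$ and
$$\frac d{dt}(v-\bar v)=O(|\xi|),\qquad \varepsilon^2\dot\Sigma P=J^{-1}H\Theta+O\big(|v-\bar v|+\eta|\Sigma|+|\Sigma|^2\big).$$
Let $\mathcal A$ act as $J^{-1}H$ on $\Theta$, and as zero on the other components of $\xi$. Then
$$\frac{d\xi}{d\tau}=\mathcal A\xi+O\big((\eta+|\xi|)\,|\xi|\big).\tag{11}$$

*Step 2: an invariant cone.* Give $\Theta$ the squared norm $\operatorname{Tr}\Theta^TJ\Theta$. Then $\mathcal A$ is self-adjoint, and $\xi\cdot\mathcal A\xi=\operatorname{Tr}\Theta^TH\Theta$. Write $\xi=\xi_++\xi_-$, where $\xi_+$ is the component in the eigenspace of $\Lambda$. Choose $\Lambda'\in(0,\Lambda)$ larger than all other eigenvalues. Choose $\vartheta>0$ so small that
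$$\xi\cdot\mathcal A\xi\ge\tfrac12\Lambda|\xi|^2\quad\text{in the cone}\quad\mathcal C=\{|\xi_-|<\vartheta|\xi_+|\}.$$

By (11), there are a large $t_0$ and a small $c_0$ such that the following holds when $t\ge t_0$ and $|\xi|\le2c_0$. The ratio $|\xi_-|/|\xi_+|$ strictly decreases on the boundary of $\mathcal C$, so $\mathcal C$ is forward invariant. In $\mathcal C$,
$$\frac{d}{d\tau}\log|\xi_+|=\Lambda+O(\eta+|\xi|)\ge\Lambda/2.\tag{12}$$
Outside $\mathcal C$, the logarithmic growth rate of $|\xi_-|$ is at most $\Lambda'$.

*Step 3: the solution enters the cone.* Let $\xi^\zeta(t)$ be the derivative of $\xi(t)$ with respect to the initial point, taken at $\bar\theta(0)$ in the direction $\zeta$. It satisfies (11) without the quadratic term. If it never enters $\mathcal C$, then $\zeta$ belongs to the linear space
$$Z=\{\zeta:\ \xi^\zeta=O(e^{\Lambda'\tau})\}.$$

This space is proper. Indeed, the time-$t_0$ map of the flow is a local diffeomorphism, so some $\zeta$ has $\xi^\zeta(t_0)\in\mathcal C$, and then (12) applies. Also, $Z$ contains the infinitesimal rotations of $\mathbb R^m$, since they keep $\Theta=0$. These rotations and the support of the Gaussian vector in (9) together span all perturbations. Hence that vector lies outside $Z$ almost surely.

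By (9), $\sqrt n\,\xi(t_1)\Rightarrow\xi^\zeta(t_1)$ for every fixed $t_1\ge t_0$. Taking $t_1$ large, we obtain, with limiting probability as close to one as we wish,
$$\xi(t_1)\in\mathcal C,\qquad |\xi(t_1)|\asymp n^{-1/2}.$$

*Step 4: the escape.* Let $t_*$ be the first later time at which $|\xi_+|=c_0$. By (12), $\int|\xi|\,d\tau=O(1)$ up to this time, while $\int\eta\,d\tau=o(\tau)$. Hence
$$\Lambda\,\tau(t_*)=(\tfrac12+o(1))\log n.$$
By (10), $\tau(t)\sim e^t\sqrt{k'(q)/\kappa}$. Therefore $t_*=T_n+o(1)$.

At time $t_*$, the student tends to $\theta_*$, and $|S|\le C\varepsilon^2$. If $c_0$ is small enough, then also
$$\operatorname{Tr}(HS)=\varepsilon^2\big(\operatorname{Tr}\Theta^TH\Theta+O(c_0^3)\big)\ge\tfrac14\Lambda c_0^2\,\varepsilon^2.$$
So Lemma 5 applies with a fixed $\omega_0$.

Finally, $L$ is decreasing and $|\dot L|\le2L(0)$. It follows that $L(T_n)=L_*+o(1)$, and that $L(T_n+s)\le L_*-cs$ after reducing $c$. Lemma 2 and continuity in the initial point give $L(t_\delta)\le L_*+\delta$ for a fixed $t_\delta$. Q.E.D.

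**Remark 1** Suppose that $r=m$ and $a_j^*=1$, and that the $u_j$ have equal norms and equal mutual angles. Then $p_*$ is their mean, and $\Lambda=|u_1|^2-u_1\cdot u_2$. For orthogonal vectors of a given norm, $T_n=\log\log n+\frac12\log m+O(1)$.

**Remark 2** The ordinary gradient field in the weights $w_i$ is globally Lipschitz. By (9) and Gronwall's inequality, its solution stays within $n^{-1/4}$ of its own symmetric trajectory up to time $c\log n$, with probability tending to one. On that trajectory, averaging the student over the irrelevant inputs gives a single neuron $m\phi_p$. Until time $c\log n$, the ordinary gradient therefore does no better, up to $o(1)$, than the best such neuron.

**Remark 3** The natural gradient does not escape by keeping away from the singularity. By (5), it approaches the singularity exponentially fast. This amplifies the instability by the factor $\varepsilon^{-2}\asymp e^t$, so the initial asymmetry grows doubly exponentially.

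## 5 Two Hidden Neurons: Error Function vs. Hyperbolic Tangent

### 5.1 Global convergence

The example in [15] has $m=r=2$ and $a_1^*=a_2^*=1$. In this case we can follow the flow to its end, for every teacher (8).

**Lemma 6** *The only critical points of $L$ are $(u_1,u_2)$, $(u_2,u_1)$ and $\theta_*$. Moreover, $L_*<\frac12\|f^*\|^2$.*

The proof is in Appendix 5. The landscape and the ordinary gradient dynamics of two rectified neurons are studied in [8].

**Theorem 5** *With probability tending to one, the student converges to the teacher, and*
$$L(t)\le Ce^{-2t}(\log n)^2\qquad\text{for all }t\ge0.$$

**Proof.** By Theorem 4 and (6), after time $T_n+s_0$ the solution lies in a fixed set $\{L\le L_*-c,\ \operatorname{Tr}M\le C\}$. This set is compact. Indeed, if $|v_i|\to1$ while $\operatorname{Tr}M$ stays bounded, then $v_1\cdot v_2\to-1$. By (4), $f\to0$, and so $L\to\frac12\|f^*\|^2>L_*$.

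On this set $G$ is bounded, so $-\dot L\ge c|DL|^2$. By Lemma 6, the solution enters any given neighborhood of the two teacher points within a bounded further time. At these points $D^2L=G$ is invertible, so the Jacobian of (2) is $-I$. The distance to the teacher is therefore at most $Ce^{-(t-T_n)}$ from then on. At earlier times the stated bound holds because $L$ is bounded. Q.E.D.

### 5.2 A long plateau for the hyperbolic tangent

The error function is usually regarded as a convenient substitute for the hyperbolic tangent. For the natural gradient, the two can behave differently.

**Theorem 6** *Let $\varphi=\tanh$, and let the student be a committee machine with $m=2$. Fix nonzero orthogonal vectors $u,d$ and a number $\gamma>0$. Let*
$$f^*=\tanh(\lambda(u+d)\cdot x)+\tanh(\lambda(u-d)\cdot x),\qquad w_i(0)\sim N(0,\lambda^2\gamma^2I_n/n).$$
*For every sufficiently small $\lambda>0$, there is $c>0$ such that, with probability tending to one, the solution of (2) exists and satisfies $L(t)\ge c$ for $0\le t\le c\log n$.*

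The proof is in Appendix 6. Here the symmetric trajectory ends at a regular critical point, so the amplification described in Remark 3 remains bounded. The constant $c$ may be very small. Table 1 collects the results.

Table 1: Time needed to leave the symmetric trajectory

| Output function | Ordinary gradient | Natural gradient |
|---|---|---|
| Error function, every teacher (8) | $\ge c\log n$ | $\log\log n+\text{const}+o(1)$ |
| Hyperbolic tangent, teachers of Theorem 6 | $\ge c\log n$ | $\ge c\log n$ |

## 6 Conclusions

For error-function neurons, natural gradient learning obeys an exact conservation law. In high dimension this law prevents the flow from reaching a singular point in finite time, and it makes the flow of a committee machine global. It also fixes the length of the symmetric plateau for every teacher (8). The plateau does not disappear, but its length is only $\log\log n+O(1)$. Both conclusions have limits: trained output weights can blow up, and the hyperbolic tangent can retain a plateau of logarithmic length.

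Our results concern the averaged flow, and we have not treated the on-line rule at a finite learning rate. For more than two hidden neurons we have determined the first plateau, but we do not claim convergence to the teacher.

## 7 Appendix

**Appendix 1** *Proof of Theorem 3.*

Changing the sign of $e$ if necessary, assume that $E[f^*H_3(e\cdot x)]>0$. For $a_1>0$, use the coordinates $\ell(x)=a_1(w_1\cdot x+b_1)$ and $s=a_1^{-2}$. The first neuron becomes
$$\int_0^{\ell(x)}e^{-sy^2/2}\,dy=\ell-\tfrac s6\ell^3+\cdots.$$
This is a smooth $L^2$-valued function of $(\ell,s)$, also for $s\le0$ close to zero.

Consider the point with $s=0$ and $\ell=e\cdot x$, at which the other neurons have $a_i=1$, $b_i=0$ and orthonormal $w_i\in\mathcal E^\perp$. By the argument of Lemma 1, the tangent vectors there are linearly independent. The vector field therefore extends smoothly to a neighborhood of this point.

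At this point, $H_3(e\cdot x)$ belongs to $\mathcal T$. It is orthogonal to $f$, and to every coordinate tangent vector except $\partial_sf=-\ell^3/6$, because all of these are affine in $e\cdot x$. So (3) gives
$$\dot s=-E[f^*H_3(e\cdot x)]<0.$$
All nearby solutions with $s>0$ thus reach $s=0$ transversally in finite time. Near this point $L$ is bounded away from zero, since $f\ne f^*$ there. Q.E.D.

**Appendix 2** *Proof of Lemma 2.*

The solution is global by Theorem 2. Put $Q=|\bar v_i|^2$ and $Q'=\bar v_i\cdot\bar v_j=Q-\varepsilon^2$ for $i\ne j$. Then $Q+Q'\ge2|\bar v|^2$. Put
$$k_0=k(Q)+(m-1)k(Q'),\qquad k_1=k(Q)-k(Q').$$
By (4), $M=mk_0\bar v\bar v^T+k_1\varepsilon^2P$. Theorem 1 gives
$$k_0\alpha^2=\kappa_0e^{-2t},\qquad k_1\varepsilon^2=\kappa e^{-2t},\qquad g(Q)+(m-1)g(Q')\le C,\tag{13}$$
with $\kappa_0>0$.

First we show that $Q$ stays away from $1$. By (13), it suffices that $Q'$ stays away from $-1$. For $m\ge3$ this follows from $Q'\ge-1/(m-1)$. Let $m=2$ and $Q'<-1/2$. Then $\varepsilon>1$, and the convexity of $k$ gives
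$$2\alpha^2k'(|Q'|)\le k_1\le\frac{\kappa}{\kappa_0}k_0\alpha^2,\qquad k_0=2k(Q')+k_1\le2k(Q')+\kappa.$$
Since $k'(s)=sk(s)^3$, this bounds $k(Q')$. So the trajectory stays in a compact set, and $\alpha\asymp e^{-t}$.

Next, apply (7) to $e_0$ and project to $\mathcal E$:
$$\frac d{dt}\big(e^{2t}k_0\alpha p\big)=e^{2t}\alpha\sum_j a_j^*k(u_j\cdot p)u_j.$$
Take the inner product with a vector $e$ satisfying $e\cdot u_j=1$ for all $j$, and integrate. This gives $|p|\ge c$ for $t\ge1$. Since $k_1\ge\frac12(Q^2-Q'^2)\ge\varepsilon^2|p|^2$, it follows from (13) that $\varepsilon\to0$.

Finally, let $L_\infty=\lim L(t)$. We use the Łojasiewicz inequality [9]: for an analytic function on a neighborhood of a compact set, there is $\mu<1$ such that $|DL|\ge c|L-L_\infty|^\mu$ at those points of the set where $|L-L_\infty|$ is small. Since $G$ is bounded, $\|\dot f\|\ge c|DL|$. For large $t$ we obtain
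$$-\frac d{dt}(L-L_\infty)^{1-\mu}\ge c\|\dot f\|.$$
So $f$ converges in $L^2$, and $p$ converges by (F1). The limit is critical because $\int|DL|^2dt<\infty$. Now $k_1\sim k'(q)\varepsilon^2$, and (13) gives (10). Q.E.D.

**Appendix 3** *Proof of Lemma 4.*

Hold $\varepsilon$ fixed. Near $\mathcal K$, every variation of $(v,Y)$ has a unique representation
$$\delta v=b,\qquad\delta Y_i=\beta PY_i+\sum_j\Omega_{ij}Y_j.$$
Here $\beta$ is a linear map from $\mathcal F$ to $\mathcal E\oplus\mathbb R^m$ with $P\beta$ symmetric, and $\Omega$ is an antisymmetric matrix with zero row sums. Indeed, on $\mathcal K$ the terms with $\Omega$ are exactly the infinitesimal rotations of $\mathcal F$.

Divide the variations of $f$ caused by $b$, $\beta$ and $\Omega$ by $1$, $\varepsilon^2$ and $\varepsilon^3$, respectively. The lower Taylor terms vanish, because $\sum_i\delta Y_i=0$ and $\Omega$ is antisymmetric. The quotients are therefore smooth up to $\varepsilon=0$, where they equal
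$$m\,D\phi_v[b],\qquad\sum_iD^2\phi_v[Y_i,\beta PY_i],\qquad\tfrac12\sum_{i,j}\Omega_{ij}D^3\phi_v[Y_i,Y_i,Y_j].\tag{14}$$

On $\mathcal K$, their sum vanishes only if $b$, $\beta$ and $\Omega$ all vanish. By (F2), it suffices to check the three symmetric tensors separately. The second is the symmetric part of $\beta P$, which determines $\beta$. The third is the cubic form $\sum_{i,j}\Omega_{ij}(Y_i\cdot y)^2(Y_j\cdot y)$, whose value at $y=Y_j-Y_l$ is $-2\Omega_{jl}$.

Hence the normalized tangent vectors have a smooth invertible Gram matrix near $\mathcal K$. The coordinates $(b,\beta,\Omega)$ of $\dot f$ with respect to them are smooth. The term with $\Omega$ does not change $S$, so
$$\dot v=b,\qquad \dot S=\beta P(P+\Sigma)+(P+\Sigma)P\beta^T.$$
This proves the smoothness of $A$ and $B$.

Now let $v=p_*$ and $\varepsilon=0$. The function $R$ depends only on components in $\mathcal E$, and these components of the $Y_i$ are $O(|\Theta|)$. The inner products of $f^*-f$ with the vectors (14) are therefore
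$$0,\qquad\operatorname{Tr}(\Theta^TH\beta_{\mathcal E}),\qquad O(|\Theta|^3|\Omega|),$$
where $\beta_{\mathcal E}$ is the $\mathcal E$-component of $\beta$. They vanish on $\mathcal K$, so $B=0$ there. With an error $O(|\Sigma|^2)$, we may solve the normal equations using the Gram matrix at a nearest point of $\mathcal K$.

By (F3), only the derivatives of first order along $\mathcal F$ then take part, and the vectors $y$ of an orthonormal basis of $\mathcal F$ decouple. For $e\in\mathcal E$, (4) gives
$$\|D\phi[y]\|^2=k(q),\qquad\langle D\phi[y],D^2\phi[y,e]\rangle=k'(q)\,p_*\cdot e,$$
$$\|D^2\phi[y,e]\|^2=k'(q)|e|^2+k''(q)(p_*\cdot e)^2.$$
Eliminating $b$ leaves the Schur complement $J$. So $\beta=J^{-1}H\Theta+O(|\Sigma|^2)$, which proves the formula for $B$. Q.E.D.

**Appendix 4** *Proof of Lemma 5.*

We work in a fixed small neighborhood of $\theta_*$. Put $\Delta=f^*-f$. Let $\mathcal P_v$ be the projection in $L^2$ to the orthogonal complement of the first derivatives of $\phi_v$. Define
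$$h=\mathcal P_v(f-m\phi_v),\qquad\nu=\|h\|,\qquad\omega=\langle\Delta,h\rangle/\nu.$$
Taylor's formula gives $f-m\phi_v=\frac12\sum_iD^2\phi_v[d_i,d_i]+O(|S|^{3/2})$. Hence $\nu\asymp|S|$ by (F2). As $\theta\to\theta_*$, it also gives $\langle\Delta,h\rangle=\frac12\operatorname{Tr}(HS)+o(|S|)$. So, if $U$ is small, $\omega\ge\omega_1$ at time $t$, where $\omega_1>0$ depends on $\omega_0$ but not on $U$.

By (F1), $m|\dot v|\le\|\dot f\|\le\|\Delta\|\le C$. Therefore
$$\dot h=\mathcal P_v\dot f+O(\nu).$$
The space $\mathcal T$ contains the functions
$$\sum_iD\phi_{v_i}[b]=mD\phi_v[b]+O(\nu|b|),\qquad\tfrac12\sum_iD\phi_{v_i}[d_i]=f-m\phi_v+O(\nu^{3/2}).$$
Consequently, $\mathcal P_v\dot f$ is within $O(\nu)$ of $\mathcal T$, and $h$ is within $O(\nu^{3/2})$ of $\mathcal T$. Since $\Delta-\dot f\perp\mathcal T$, we obtain
$$\langle\dot f,h\rangle/\nu=\omega+O(\nu^{1/2}),\qquad\dot\nu=\omega+O(\nu^{1/2}),$$
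$$\frac d{dt}\langle\Delta,h\rangle=\|\mathcal P_v\dot f\|^2+O(\nu)\ge\omega^2-C\nu^{1/2}.$$
It follows that $\dot\omega\ge-C\nu^{-1/2}$.

As long as $\omega\ge\omega_1/2$ and $\nu$ is small, we have $\dot\nu\ge\omega_1/4$. Integrating with respect to $\nu$ gives
$$\omega\ge\omega_1-C\nu^{1/2}/\omega_1.$$
So the bound $\omega\ge\omega_1/2$ persists until $\nu$ or $|v-p_*|$ reaches a fixed positive value. Both have bounded speed, so for small $U$ this takes at least a fixed time $s_0$. During this time $\|\dot f\|\ge\omega_1/4$, and (3) completes the proof. Q.E.D.

**Appendix 5** *Proof of Lemma 6.*

Let $(v_1,v_2)$ be a critical point. Put $u_3=-v_1$, $u_4=-v_2$ and $W(v)=\sum_{j=1}^4\arcsin(u_j\cdot v)$. Then
$$DW(v)=\sum_j z_j,\qquad z_j=k(u_j\cdot v)u_j,$$
vanishes at $\pm v_1$ and $\pm v_2$. The case $v_1=-v_2$ is impossible, since $u_1$ and $u_2$ are independent. The matrix $(k(v_i\cdot v_j))$ is invertible unless $v_1=\pm v_2$. Projecting the equations by $\Pi$ therefore shows that $v_1,v_2\in\mathcal E$, and the same is immediate if $v_1=v_2$.

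*Distinct neurons.* Assume that $v_1\ne\pm v_2$. The map $u\mapsto k(u\cdot v)u$ is odd and injective. So, if two of the $u_j$ sum to zero, the other two do as well, and the student equals the teacher. We assume that no two sum to zero and derive a contradiction.

Suppose first that $\sum_ju_j=0$. Put $x_j=u_j\cdot v_1$, so that $\sum_jx_j=\sum_jg(x_j)=0$. The number $2\sum_jg(x_j)$ is the third central difference of $g$ at zero, with steps $x_1+x_2$, $x_1+x_3$ and $x_1+x_4$. Since $g'''>0$, one step vanishes. After relabelling, $x_1=-x_2$ and $x_3=-x_4$. Then
$$0=DW(v_1)=(k(x_1)-k(x_3))(u_1+u_2),$$
so all $|x_j|$ are equal. Hence $|v_1\cdot v_2|=|v_1|^2$. In the same way $|v_1\cdot v_2|=|v_2|^2$, which forces $v_1=\pm v_2$.

Suppose next that $\sum_ju_j\ne0$. Let $v$ be any critical point of $W$ in the polygon $\{v\in\mathcal E:|u_j\cdot v|<1\text{ for all }j\}$. The vectors $l_j=z_1+z_{j+1}$, $j=1,2,3$, are nonzero and span $\mathcal E$. Since $\sum_jz_j=0$, we have $\sum_j(z_j\cdot y)^3=3\prod_j(l_j\cdot y)$. The matrix $D^2W(v)=\sum_j(z_j\cdot v)z_jz_j^T$ is one sixth of the Hessian of this cubic at $v$. It follows that
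$$\det D^2W(v)=-\tfrac12\sum_{\rm cyclic}\det(l_1,l_2)^2\,(l_3\cdot v)^2.$$
If this were zero, two of the $l_j\cdot v$ would vanish. Then all $|u_j\cdot v|$ would be equal, and $\sum_ju_j=0$. So all critical points of $W$ are nondegenerate saddles. Since $0$ is not critical, there are at least four of them.

These properties survive a small perturbation of the four vectors. We may thus assume that no two $u_j$ are parallel and that no three of the lines $u_j\cdot v=\pm1$ meet. Near a side of the polygon, $DW$ is a large positive multiple of the corresponding $u_j$, up to a bounded term. Near a vertex it is a large positive combination of two of them. At a vertex with exterior angle $\psi$, the field turns by $\psi$ if both vectors point outward or both point inward, and by $\psi-\pi$ otherwise. There are at most eight vertices, so the winding number is at least $1-8/2=-3$. Each saddle has index $-1$, so there are at most three. This is a contradiction.

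*Equal neurons.* Let $p$ be a critical point of $L(p,p)$ in the unit disk of $\mathcal E$. Then $p\neq0$. Put $q=|p|^2$ and $X=g(q)$. With $z_j=k(u_j\cdot p)u_j$, criticality says that $z_1+z_2=2k(q)p$. In a suitable orthonormal basis beginning with $p/|p|$, we can write
$$\sqrt q\,z_{1,2}=(X\pm Z,\ \pm\sqrt\eta),\qquad Z,\eta\ge0.$$
The Hessian of $L(p,p)$ is
$$4k(q)I+8k'(q)pp^T-2\sum_{j=1}^2(z_j\cdot p)z_jz_j^T=4k(q)\begin{pmatrix}1+X^2-3Z^2&-2Z\sqrt\eta\\-2Z\sqrt\eta&1-\eta\end{pmatrix}.$$

Put $V=X+Z$. The condition $|u_1|<1$ says that $V^2+\eta<q(1+V^2)$. Since $1+X^2=(1-q^2)^{-1}$, it implies
$$\eta<1,\qquad(1+X^2)(1-\eta)>\frac{V^2}{q(1+q)},\qquad\frac XV>\sqrt{\frac q{1+q}}.$$
The last inequality gives
$$Z^2<\frac{V^2}{(1+q)(\sqrt{1+q}+\sqrt q)^2}<\frac{V^2}{4q(1+q)}.$$
So the determinant $(1+X^2)(1-\eta)-(3+\eta)Z^2$ is positive, and every critical point is a nondegenerate minimum. The gradient points outward near the boundary of the disk. By the index theorem there is exactly one critical point, and it is the global minimum. Comparing it with $p=0$ gives $L_*<\frac12\|f^*\|^2$. Q.E.D.

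**Appendix 6** *Proof of Theorem 6.*

The reduction in Section 4.1 uses only symmetry. It suffices to show that the symmetric trajectory stays in a compact subset of the regular set, with $L$ bounded away from zero. Gronwall's inequality and (9) then give the theorem.

This trajectory has the form $w_{1,2}=\lambda(v\pm\sqrt s\,e)$, where $e$ is a unit vector spanning $\mathcal F$ and $v\perp e$. By Lemma 1, it is regular when $v\ne0$ and $s>0$. A smooth even function is a smooth function of the square of its argument [14]. Thus
$$f/\lambda=2v\cdot x+\lambda^2\Psi,\qquad f^*/\lambda=2u\cdot x+\lambda^2\Psi^*,$$
where $\Psi$ and $\Psi^*$ are smooth $L^2$-valued functions of $(v,s,\lambda^2)$ for $s,\lambda^2\ge0$. At $\lambda=0$,
$$\Psi=-\tfrac23(v\cdot x)^3-2s(v\cdot x)(e\cdot x)^2.$$

Write $\dot v=u-v+\lambda^2b$. By (3), the pair $(b,\dot s)$ minimizes
$$\big\|2b\cdot x+D_v\Psi[u-v+\lambda^2b]+\dot s\,\partial_s\Psi+\Psi-\Psi^*\big\|.$$
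For $v\ne0$ this least squares problem is nondegenerate at $\lambda=0$, so its solution is smooth. At $\lambda=0$, testing against $(v\cdot x)((e\cdot x)^2-1)$ gives $\dot s=-s\,u\cdot v/|v|^2$. In the variables $\chi=(v,y)$ with $y=s|v|$, the flow is therefore
$$\dot\chi=(u,0)-\chi+\lambda^2h(\chi,\lambda^2),\tag{15}$$
with $h$ smooth. We extend $h$ smoothly to $y<0$.

Since $v(0)$ is nonzero and orthogonal to $u$, the segment from $\chi(0)$ to $(u,0)$ avoids $v=0$. For small $\lambda$, the solution of (15) stays near this segment. It converges to an equilibrium $\chi_\lambda=(v_\lambda,y_\lambda)$, and
$$|\chi(t)-\chi_\lambda|\le Ce^{-(1-C\lambda^2)t},\qquad y(t)=e^{-t}y(0)+(1-e^{-t})y_\lambda+O\big(\lambda^2te^{-(1-C\lambda^2)t}\big).$$
We claim that $y_\lambda\ge c\lambda^4$. Given this, the second formula shows that $y(t)>0$ for $t\le c'\lambda^{-2}$, with a small constant $c'$. The first shows it for all later times. At the limit, $f$ depends on $e\cdot x$, so $L>0$ there. The claim thus implies the theorem.

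To prove the claim, put $z=\lambda u\cdot x$, $\delta=\lambda|d|$ and $\bar\varphi(z)=E[\varphi(z+\delta\zeta)\mid z]$, where $\zeta$ is an independent standard Gaussian variable. Let $\rho$ minimize the norm of $\bar\Delta=\bar\varphi(z)-\varphi(\rho z)$. By reflection symmetry, the point $v=\rho u$, $s=0$ is critical for $L$ with respect to $v$.

Use $\tanh z=z-\frac13z^3+\frac2{15}z^5+\cdots$. With $\rho_0=\bar\varphi'(0)=1-\delta^2+O(\lambda^4)$, we find, in $L^2$,
$$\bar\varphi(z)-\varphi(\rho_0z)=\tfrac13\delta^2z^3+O(\lambda^7).$$
Hence $\rho=\rho_0+O(\lambda^4)$, and
$$\bar\Delta=\tfrac13\delta^2(z^3-3zE[z^2])+O(\lambda^7).$$
Now $\bar\Delta\perp z\varphi'(\rho z)$, and $\varphi''(z)+2z\varphi'(z)=\frac23z^3+O(|z|^5)$. At the point under consideration, therefore,
$$\langle f^*-f,\partial_sf\rangle=2\lambda^2E[\bar\Delta\,\varphi''(\rho z)]=\tfrac83\lambda^2\delta^2E[z^2]^3+O(\lambda^{12})\asymp\lambda^{10}.$$

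The squared distance from $\partial_sf$ to the span of $D_vf$ is of order $\lambda^6$. So at this point $\dot s$ is positive and of order $\lambda^4$, and $\dot v=O(\lambda^2\dot s)$. The Jacobian of (15) is $-I+O(\lambda^2)$. It follows that $y_\lambda=|u|\,\dot s\,(1+O(\lambda^2))\ge c\lambda^4$. Q.E.D.

## References

[1] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10:251–276, 1998.

[2] S. Amari, T. Ozeki, R. Karakida, Y. Yoshida, and M. Okada. Dynamics of learning in MLP: natural gradient and singularity revisited. *Neural Computation*, 30:1–33, 2018.

[3] M. Biehl, P. Riegler, and C. Wöhler. Transient dynamics of on-line learning in two-layered neural networks. *Journal of Physics A*, 29:4769–4780, 1996.

[4] F. Cousseau, T. Ozeki, and S. Amari. Dynamics of learning in multilayer perceptrons near singularities. *IEEE Trans. on Neural Networks*, 19:1313–1328, 2008.

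[5] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 9:871–879, 1996.

[6] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13:317–327, 2000.

[7] M. Inoue, H. Park, and M. Okada. On-line learning theory of soft committee machines with correlated hidden units: steepest gradient descent and natural gradient descent. arXiv:cond-mat/0212006, 2002.

[8] B. Li, M. Li, D. Wu, and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

[9] S. Łojasiewicz. *Ensembles semi-analytiques*. Lecture notes, IHÉS, 1965.

[10] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965. (For the index theorem used in Appendix 5.)

[11] P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, 21:375–444, 2021.

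[12] M. Rattray, D. Saad, and S. Amari. Natural gradient descent for on-line learning. *Physical Review Letters*, 81:5461–5464, 1998.

[13] D. Saad and S. A. Solla. On-line learning in soft committee machines. *Physical Review E*, 52:4225–4243, 1995.

[14] H. Whitney. Differentiable even functions. *Duke Mathematical Journal*, 10:159–160, 1943.

[15] H. H. Yang and S. Amari. Natural gradient descent for training multi-layer perceptrons. Manuscript submitted to *IEEE Trans. on Neural Networks*, RIKEN.

[16] G. Zhang, J. Martens, and R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. arXiv:1905.10961, 2019.
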